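\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{\bf A superpolynomial computational gap for sparse generalized linear
models under a planted constraint satisfaction hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a generalized linear model (GLM) with variance bounded above and below, $p$
predictors and $p_0$ nonzero coefficients, exhaustive model selection has
Kullback-Leibler risk $O(p_0\ln p)$ for every design. We ask whether any
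polynomial-time estimator has a risk that is even polynomial in $p_0$ and
$\ln p$. We show that none does, assuming a nearly exponential hardness
hypothesis for noisy random planted constraint satisfaction problems with
constraints of logarithmic size. Under this hypothesis, for every $B$ there are
dimensions with $n\ge(p_0\ln p)^B$ at which every polynomial-time estimator,
sparse or not, has risk at least of order $n/\ln n$ for some design. For
logistic regression the bound is of order $n$, which is also the order of the
risk of an estimator that ignores the data. A similar conditional bound holds
for linear regression with a Gaussian random design of known covariance.
\end{abstract}

\section{Introduction}\label{sec:intr}

A notable feature of model selection with complexity penalties is that its
guarantees for prediction do not depend on how strongly the predictors are
correlated. For Gaussian regression this was shown by Foster \& George (1994)
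and Birg\'e \& Massart (2001). Abramovich \& Grinshtein (2016) extended the
theory to generalized linear models (GLM). If $p_0$ of the $p$ coefficients are
nonzero, their penalized maximum likelihood estimator has Kullback-Leibler risk
of order at most
\begin{equation}\label{eq:ag}
\min\Bigl\{p_0\ln\frac{pe}{p_0},\ \operatorname{rank}(X)\Bigr\}.
\end{equation}
The second term is attained by fitting the saturated model. The first one
requires a search over all models. As they point out in their Remark 3, in
practice this search is replaced by greedy algorithms or by convex relaxations
such as the Lasso. The fast rates known for the Lasso require conditions on the
design (van de Geer, 2008; Bickel, Ritov \& Tsybakov, 2009). It is therefore
natural to ask how much of (\ref{eq:ag}) can be achieved in polynomial time
when no such conditions are imposed.

Most of the known negative results restrict the estimator. Zhang, Wainwright \&
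Jordan (2014), Foster, Karloff \& Thaler (2015), Gupte, Vafa \& Vaikuntanathan
(2024) and Lin, Mirrokni \& Woodruff (2026) prove, under various complexity
assumptions, that it is hard to find a \emph{sparse} vector with a good fit.
This leaves open the possibility of predicting well with a dense one. Zhang,
Wainwright \& Jordan (2017) and Kelner {\em et al.} (2021) allow dense outputs
but treat particular families of algorithms. To our knowledge, the strongest
published evidence against \emph{all} efficient estimators is due to Buhai,
Ding \& Tiegel (2024) and Kelner {\em et al.} (2024). Starting from conjectures
on sparse principal component analysis with a negative spike, they show that
about $p_0^2$ observations are needed. Their results are compatible with an
efficient estimator of risk $p_0^2\ln p$. Moreover, a sample size polynomial in
$p_0$ and $\ln p$ is known to suffice when the support is chosen at random
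(Chandrasekaran, Meka \& Stavropoulos, 2025).

We show that, under a hardness hypothesis on random constraint satisfaction
problems (CSP), no polynomial in $p_0$ and $\ln p$ bounds the risk of an
efficient estimator over all designs and supports. For every $\epsilon>0$ we
find dimensions at which the minimax risk is $O(n^\epsilon)$, while every
polynomial-time estimator has worst-case risk at least of order $n/\ln n$, and
of order $n$ in logistic regression. At these dimensions no efficient method
improves on the saturated model by more than a logarithmic factor.

The hypothesis is Assumption (B) below. It concerns random constraints on
discrete variables and makes no reference to regression or sparsity. It is a
quantitative form of the conjectured hardness of planted CSP (Feldman, Perkins
\& Vempala, 2018), with a trade-off between time and number of constraints of
the kind found by Raghavendra, Rao \& Schramm (2017) and Kothari {\em et al.}
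(2017). It is much stronger than $\mathrm{P}\neq\mathrm{NP}$, and all our risk
lower bounds are conditional on it.

The proof constructs a design that encrypts a long vector of signs in such a
way that decryption amounts to adding a few of its columns. Deducing hardness
of learning from encryption goes back to Kearns \& Valiant (1994), and random
CSP were used against unrestricted learners by Daniely, Linial \&
Shalev-Shwartz (2014). The difficulty here is that decryption has to be linear
over the real numbers, with no rounding or reduction modulo an integer. Our
main tool is a constraint whose planted solutions define a real matrix with
many more rows than columns and with a prescribed vector in its range. We
compose these matrices in layers, in the spirit of the key-shrinking step of
Applebaum, Ishai \& Kushilevitz (2014), and then amplify the resulting gap by a
symmetric tensor power.

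Section \ref{sec:setup} describes the model and the hypothesis. The main
results and the example of logistic regression are in Section \ref{sec:main}.
Section \ref{sec:ext} treats random design and aggregation. The proofs are
collected in the Appendix.

\section{The model and the computational hypothesis}\label{sec:setup}

\subsection{Notation and preliminaries}

Let $Y_1,\ldots,Y_n$ be independent with densities
\[
f_{\theta_i}(y)=f_*(y)\exp\Bigl\{\frac{y\theta_i-b(\theta_i)}{a}\Bigr\},
\qquad \theta=X\beta,
\]
where $a>0$ is known and $X$ is a deterministic $n\times p$ matrix. We use the
variance conditions of Abramovich \& Grinshtein (2016) and require in addition
that zero be an interior parameter value.

\begin{assumption}[\bf A]
The natural parameters belong to a closed interval $\Theta$ that contains zero
in its interior. For some constants $0<\cl\le\cu<\infty$ we have $b''\le\cu$ on
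$\R$ and $b''\ge\cl$ on $\Theta$.
\end{assumption}

The loss of an estimator $\widehat\theta\in\R^n$ is
\[
KL(\theta,\widehat\theta)=\frac1a\sum_{i=1}^n
\bigl\{b(\widehat\theta_i)-b(\theta_i)-b'(\theta_i)(\widehat\theta_i-\theta_i)\bigr\}.
\]
Let $\cb(p_0)=\{\beta\in\R^p:\|\beta\|_0\le p_0,\ X\beta\in\Theta^n\}$ and let
$\widetilde\beta$ maximize the likelihood over $\cb(p_0)$. Under Assumption
(A), for every design with $p\ge2$,
\begin{equation}\label{eq:upper}
\sup_{\beta\in\cb(p_0)}\mE KL(X\beta,X\widetilde\beta)
\le 24\,(\cu/\cl)^2\,p_0\ln p .
\end{equation}
This is a crude version of (\ref{eq:ag}). We recall its proof in the Appendix
to make clear that it needs no linear independence of the columns.

A \emph{polynomial-time estimator} is a randomized algorithm that receives
$p_0$, a rational matrix $X$, and the responses rounded to a precision that is
an inverse polynomial in $np$. It returns $\widehat\theta\in\R^n$ in time
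polynomial in the length of its input. Both polynomials may depend on the
algorithm. The output does not have to be of the form $X\widehat\beta$.

\subsection{Planted constraint satisfaction}

Let $\Omega=\{\pm1\}^w$ and let $\circ$ denote the coordinatewise product. A
distribution $\mu$ on $\Omega^K$ is \emph{$r$-wise uniform} if any $r$ of its
$K$ components are independent and uniform on $\Omega$.

An instance with $d$ variables and density $\Delta$ is a list of $\Delta d$
constraints. Each constraint consists of a \emph{scope}
$(i_1,\ldots,i_K)\in[d]^K$ and a \emph{pattern} $\pi\in\Omega^K$. The scopes
are always independent and uniform. Under the \emph{null law} the patterns are
independent and uniform as well. Under the \emph{planted law} we first draw a
uniform secret $\sigma\in\Omega^d$. Then, independently for each constraint, we
put
\[
\pi_v=x_v\circ\sigma_{i_v},\qquad v=1,\ldots,K,
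\]
where $x$ is drawn from $\mu$ with probability $1/2$ and from the uniform
distribution otherwise. The uniform component is noise. It prevents Gaussian
elimination when $\mu$ has a linear structure.

The \emph{advantage} of a randomized Boolean circuit in distinguishing two laws
is the absolute difference between its acceptance probabilities under them.

\begin{assumption}[\bf B]
There are an integer $c\ge1$ and a sequence $\epsilon_d\to0$ with the following
property. If $wK\le\ln d$, $3\le r\le K$, $\Delta\ge1$ and $\mu$ is $r$-wise
uniform, then every randomized circuit of size at most
\[
\exp\Bigl\{\frac{d}{(\Delta^{1/r}\ln d)^{c}}\Bigr\}
\]
distinguishes the planted law from the null law with advantage at most
$\epsilon_d$.
\end{assumption}

For a fixed $r$-wise uniform Boolean $\mu$, statistical query algorithms need
about $d^{(r+1)/2}$ constraints (Feldman, Perkins \& Vempala, 2018). For a
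fixed predicate that supports an $r$-wise uniform distribution, sum-of-squares
refutations of a random instance need degree $d/\Delta^{2/(r-1)}$ up to
logarithmic factors (Kothari {\em et al.}, 2017). The algorithms of
Raghavendra, Rao \& Schramm (2017) show that this exponent cannot be improved
in general. Assumption (B) asks for a trade-off of this shape with an
unspecified constant $c$, but it asks for it against all circuits and for
constraints on up to $\ln d$ bits. Related assumptions with logarithmic arity
appear in Applebaum \& Raykov (2016).

The following standard consequence of expansion gives unconditional evidence
over the whole range of Assumption (B). It is not used in the other proofs.

\begin{proposition}\label{prop:ind}
Let $3\le r\le K\le\ln d$, $\Delta\ge1$, and let $\mu$ be $r$-wise uniform.
With probability $1-o(1)$ the scopes are such that, under the planted law, the
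patterns of any set of at most $d/(\Delta^{2/(r-1)}\ln^5d)$ constraints are
independent and uniform.
\end{proposition}

For such scopes, every polynomial in the patterns of degree at most
$d/(\Delta^{1/r}\ln d)^5$ has exactly the same mean under the two laws.

\section{Main results}\label{sec:main}

\subsection{Hidden sparse representations}

Our first theorem produces $k$ lists of vectors such that a prescribed vector
is the sum of one element from each list. The lists do not help an efficient
observer to learn anything about this vector.

\begin{theorem}\label{th:lists}
Let Assumption (B) hold. Fix an integer $A\ge1$ and let $k=k(d)$ be an integer
with $\ln^{2c+2}d\le k\le(\ln d)^{O(1)}$. Put $P=\lceil\exp(d\ln d/k)\rceil$.
For all large $d$ there is an integer $N$ with
\[
d\ln^Ad\le N\le d\ln^{A+1}d
\]
and there are distributions $\Lambda_0$ and $\Lambda_\xi$, $\xi\in\{\pm1\}^N$,
on $k$-tuples $(V_1,\ldots,V_k)$ of lists of $P$ vectors in $\R^N$, for which
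the following hold uniformly in $\xi$ as $d\to\infty$.
\begin{enumerate}
\item Under $\Lambda_\xi$, with probability $1-o(1)$ there are $v_u\in V_u$
such that $\xi=v_1+\cdots+v_k$.
\item Circuits of size $\exp\{o(d/\ln^{2c}d)\}$ distinguish $\Lambda_\xi$ from
$\Lambda_0$ with advantage $o(1)$.
\item The law $\Lambda_0$ can be sampled, up to total variation $o(1)$, by a
circuit of size $P^{O(1)}$. Under all these laws the entries of the vectors are
rationals with a common denominator $O(1)$ and with absolute value
$(\ln d)^{O(1)}$.
\end{enumerate}
\end{theorem}

The choice of $v_1,\ldots,v_k$ is described by about $k\ln P\approx d\ln d$
nats. If $N$ were much smaller than this, lists that do not depend on $\xi$
could already represent every sign vector. The point of the theorem is that $N$
can exceed $k\ln P$ by an arbitrary fixed power of $k$.

\subsection{Risk bounds for polynomial-time estimators}

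\begin{theorem}\label{th:main}
Fix a GLM that satisfies Assumption (A), and let Assumption (B) hold. There is
a constant $C>0$, depending only on the GLM, with the following property. For
every $B\ge1$ there is a sequence of triples $(n,p,p_0)$ with $n\to\infty$ and
\[
(p_0\ln p)^B\le n\le p
\]
along which every polynomial-time estimator $\widehat\theta$ eventually
satisfies
\begin{equation}\label{eq:lower}
\sup_X\ \sup_{\beta\in\cb(p_0)}\mE KL(X\beta,\widehat\theta)\ \ge\
\begin{cases}
Cn/\ln n & \text{in general},\\
Cn & \text{if the responses are bounded}.
\end{cases}
\end{equation}
The suprema may be restricted to matrices with rational entries of $O(\ln n)$
bits and to coefficients with $\|X\beta\|_\infty\le1$.
\end{theorem}

By (\ref{eq:upper}), the minimax risk at the same dimensions is $O(n^{1/B})$.
Since $B$ is arbitrary, under the two assumptions no polynomial-time estimator
has a risk bounded by a polynomial in $p_0$ and $\ln p$ for all designs.

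\medskip
\noindent{\bf Remark 1.}
In the proof the columns are divided into $p_0$ known groups of equal size. The
true model contains one column from each group, and its coefficients all have
the same known value. The bound therefore persists under this structural
constraint. It has nothing to do with adaptation to unknown sparsity or signal
strength.

\medskip
\noindent{\bf Remark 2.}
The theorem is a statement about the worst design. The designs we construct are
multicollinear, and $\ln p$ is a small power of $n$. Abramovich \& Grinshtein
(2016, Remark 2) note that multicollinearity can lower the minimax risk for
$X\beta$. Theorem \ref{th:main} shows that it can also put that risk far out of
computational reach. We make no claim about weakly collinear designs.

\subsection{Example: logistic regression}

Let $Y_i$ be Bernoulli with log-odds $\theta_i\in[-C_0,C_0]$, where $C_0>0$.
Assumption (A) holds with $\cu=1/4$ and $\cl=e^{C_0}/(1+e^{C_0})^2$. Estimating
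every success probability by $1/2$ gives a risk of at most $n\ln2$. Hence,
under Assumption (B) and along the sequence of Theorem \ref{th:main}, the best
worst-case risk attainable in polynomial time is of exact order $n$. The risk
per observation of exhaustive search is $O(n^{-1+1/B})$, whereas that of any
efficient estimator stays bounded away from zero.

The proof also has a consequence for classification. On the hard instances all
the success probabilities are at a fixed positive distance from $1/2$. Yet
every efficient method disagrees with the Bayes classifier, on some such
instance, at more than a quarter of the design points on average.

\section{Extensions}\label{sec:ext}

\subsection{Gaussian random design}

The quadratic lower bounds cited in the Introduction concern independent
observations
\begin{equation}\label{eq:random}
x_i\sim N(0,\Sigma),\qquad y_i\mid x_i\sim N(\beta^tx_i,1),\qquad i=1,\ldots,n,
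\end{equation}
up to the scaling of the noise. Our bound carries over to this model. As
before, the data are rounded to an inverse polynomial precision.

\begin{corollary}\label{cor:random}
Let Assumption (B) hold. There is $C>0$ such that for every $B\ge1$, along a
sequence with $n\to\infty$ and $(p_0\ln p)^B\le n\le p$, every polynomial-time
algorithm that receives $\Sigma$, $p_0$ and the sample (\ref{eq:random}) and
returns $\widehat\beta\in\R^p$ eventually satisfies
\[
\sup_\Sigma\ \sup_{\|\beta\|_0\le p_0,\ \beta^t\Sigma\beta\le1}
\mE(\widehat\beta-\beta)^t\Sigma(\widehat\beta-\beta)\ge\frac{C}{\ln n}.
\]
\end{corollary}

In particular, under Assumption (B) no efficient algorithm attains prediction
error $\epsilon$ for all $\Sigma$ from a number of observations polynomial in
$p_0$, $\ln p$ and $1/\epsilon$, even if $\widehat\beta$ may be dense.

\subsection{Aggregation in GLM}

In subset selection aggregation (Abramovich \& Grinshtein, 2016, Section 4.2;
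see also Rigollet, 2012) one seeks an estimator such that, for all
$\theta\in\Theta^n$,
\[
\mE KL(\theta,\widehat\theta)\le
C_1\inf_{\beta\in\cb(p_0)}KL(\theta,X\beta)+\psi(n,p,p_0).
\]
Exhaustive search gives $\psi=O(p_0\ln p)$. On our instances the infimum is
zero. Under Assumptions (A) and (B), a polynomial-time aggregate that satisfies
this inequality for all designs must therefore have $\psi$ at least as large as
the right-hand side of (\ref{eq:lower}), at the dimensions of Theorem
\ref{th:main}. This holds for every leading constant $C_1$, and for averaging
as well as for selection.

\section*{Appendix}

We begin with the constraint on which the construction rests. Let $\Gamma$ be a
$g$-regular graph on the vertex set $[K]$ with no cycle of length at most $r$.
Orient its edges arbitrarily and put $q=\lceil\log_2(gK)\rceil$ and $w=gq$. The
component of $x\in\Omega^K$ at a vertex $v$ is written as
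$x_v=(x_{v,e})_{e\ni v}$ with $x_{v,e}\in\{\pm1\}^q$. For $y,z\in\R^q$ let
\[
[y,z]=\sum_{j=1}^q2^{j-2}y_jz_j .
\]
Given $x\in\Omega^K$ and $z=(z_1,\ldots,z_K)\in(\R^q)^K$, the \emph{value} of
an edge $e=(v,v')$ is
\[
\phi_e(x,z)=[x_{v,e},z_v]-[x_{v',e},z_{v'}].
\]
It is linear in $z$, and the coefficients of $z_v$ depend only on $x_v$.

For $\omega=\sum_{j=1}^q2^{j-1}\omega_j$ with $\omega_j\in\{0,1\}$, let
$\bin(\omega)=(2\omega_j-1)_{j\le q}$. We define a distribution $\mu_\Gamma$ on
$\Omega^K$ as follows. Draw independently a uniform \emph{key}
$z_v\in\{\pm1\}^q$ for each vertex and a uniform
$\omega_e\in\{0,\ldots,2^q-1\}$ for each edge. For $e=(v,v')$ put
\[
x_{v,e}=z_v\circ\bin(\omega_e+1\bmod 2^q),\qquad
x_{v',e}=z_{v'}\circ\bin(\omega_e).
\]

\begin{lemma}\label{lem:gadget}
The distribution $\mu_\Gamma$ is $r$-wise uniform. With probability at least
$1/2$ the keys satisfy $\phi_e(x,z)=1$ for all edges $e$ simultaneously.
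\end{lemma}

\begin{proof}
A set $S$ of at most $r$ vertices induces a forest. It therefore contains a
vertex $v$ with at most one neighbour in $S$. Let $e_0$ be the edge to this
neighbour, or any edge at $v$ if there is no such neighbour. Condition on all
the keys except $z_v$, and on all the $\omega_e$ except those with $e\ni v$,
$e\ne e_0$. This determines the components of $x$ on $S\setminus\{v\}$. The
vector $x_v$ is a bijective function of the remaining $g$ independent uniform
variables, so it is conditionally uniform on $\Omega$. Induction on $|S|$
proves the first claim.

Since $[z\circ\bin(\omega),z]=\omega-(2^q-1)/2$ for $z\in\{\pm1\}^q$, we have
$\phi_e(x,z)=1$ unless $\omega_e=2^q-1$. This exception occurs on some edge
with probability at most $(gK/2)2^{-q}\le1/2$.
\end{proof}

Let $R=\lfloor gK/4\rfloor$ and fix $2R$ distinct edges
$e_1,e_1',\ldots,e_R,e_R'$. Define the linear map $\Phi(x):\R^{Kq}\to\R^R$ by
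\[
(\Phi(x)z)_j=\tfrac12\bigl\{\phi_{e_j}(x,z)+\phi_{e_j'}(x,z)\bigr\}.
\]
For every $\tau\in\{0,\pm1\}^R$ fix signs $\delta_e=\delta_e(\tau)$ on the
edges such that $\tau_j=(\delta_{e_j}+\delta_{e_j'})/2$. Let $x^\tau$ be
obtained from $x$ by multiplying every block $x_{v,e}$ by $\delta_e$. On the
event of Lemma \ref{lem:gadget},
\begin{equation}\label{eq:decode}
\Phi(x^\tau)z=\tau\qquad\text{for all }\tau\in\{0,\pm1\}^R .
\end{equation}
If $\pi_v=x_v\circ\sigma_{i_v}$, then $\pi^\tau_v=x^\tau_v\circ\sigma_{i_v}$.
Thus the signs can be applied to a pattern without knowing the secret. If $\pi$
is uniform, so is $\pi^\tau$.

\subsection*{Proof of Theorem \ref{th:lists}}

\noindent{\em Step 1. Parameters.}
Put
\[
r=A+2,\qquad h=4r(A+1),\qquad g=\lceil(\ln d)^{1/(4r)}\rceil,\qquad
J=\lceil(\ln\ln d)^2\rceil .
\]
The numbers $r$ and $h$ do not depend on $d$. By Erd\H{o}s \& Sachs (1963), for
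fixed $r$ and all large $g$ there is a $g$-regular graph $\Gamma$ of girth
greater than $r$ on $K\le g^r$ vertices. Then $K=O(\ln^{1/4}d)$,
$q=O(\ln\ln d)$ and $wK=gqK\le\ln d$ for large $d$. Let
\[
Q=JKq,\qquad H=\lfloor d/Q^h\rfloor,\qquad N=HR^h,\qquad s=(4Jq)^h .
\]
We have $R/Q\sim g/(4Jq)\to\infty$, $g^h\sim\ln^{A+1}d$ and
$s=(\ln\ln d)^{O(1)}$. Hence $N\sim d\ln^{A+1}d/s$, which lies in the required
range. Moreover,
\begin{equation}\label{eq:small}
H=d^{1-o(1)},\qquad k^{sK}=d^{o(1)}.
\end{equation}
We use $h$ independent planted instances for $\mu_\Gamma$, each with $d$
variables and $4N$ constraints. Their secrets are denoted by
$\sigma^1,\ldots,\sigma^h$. Their density is at most $\ln^rd$, so Assumption
(B) applies to circuits of size $\exp(d/\ln^{2c}d)$.

\medskip
\noindent{\em Step 2. A layered linear network.}
For $0\le\ell\le h$, the \emph{wires} of level $\ell$ are the elements of
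\[
W_\ell=[H]\times[R]^\ell\times[Q]^{h-\ell}.
\]
Thus $|W_0|\le d$ and $|W_h|=N$. We write a wire as $(\nu,j_1,\ldots,j_h)$ and
call $\nu$ its \emph{copy}. Layer $\ell$ connects $W_{\ell-1}$ to $W_\ell$ and
is a disjoint union of \emph{bundles}. A bundle is obtained by fixing all the
indices except $j_\ell$, so it has $Q$ input wires and $R$ output wires. It
consists of $J$ \emph{gates}, each of which is a copy of $\Gamma$. Each of the
$JK$ vertices of these gates receives $q$ of the input wires. A layer has at
most $JHR^{h-1}\le N$ gates.

Suppose that an element $x\in\Omega^K$ has been attached to every gate. The
gate then applies $\Phi(x)$ to its inputs, and a bundle outputs the sum of the
results of its $J$ gates. This defines a linear map
$F_\ell:\R^{W_{\ell-1}}\to\R^{W_\ell}$.

Next we record which wires of level $0$ can influence a given wire or vertex.
We call them its \emph{sources}. A wire of level $0$ is its own source. The
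sources of a vertex are those of its $q$ input wires. The sources of the $j$-th
output wire of a bundle are those of the endpoints of $e_j$ and $e_j'$ in its
$J$ gates. By induction, a wire of level $\ell$ has at most $(4Jq)^\ell$
sources, and every vertex has at most $s$. A wire of level $\ell-1$ has the
same indices $\nu,j_\ell,\ldots,j_h$ as all its sources. Distinct vertices of a
gate therefore have disjoint sets of sources.

\medskip
\noindent{\em Step 3. Assigning constraints to gates.}
Give each wire of level $0$ an independent uniform \emph{owner} in $[k]$. The
\emph{type} of a vertex is the list of the owners of its sources, taken in a
fixed order and padded to length $s$ with fresh independent uniform elements of
$[k]$. The \emph{profile} of a gate is the list of the types of its $K$
vertices. By Step 2 it is uniform on $([k]^s)^K$. Profiles in different copies
are independent.

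In each instance, assign $\lfloor d/k^s\rfloor$ variables to each type in
$[k]^s$ in a fixed way, and leave the remaining variables without a type. A
constraint whose variables all have types then has a profile as well. Put
$\rho=k^{-sK}$. By (\ref{eq:small}), a constraint has any given profile with
probability $(1-o(1))\rho$.

Fix a layer and a profile. The number of gates of this layer with this profile
is a sum of $H$ independent variables with values in $[0,R^h]$, and its mean is
at most $N\rho$. By Hoeffding's inequality it exceeds $2N\rho$ with probability
at most $\exp(-2H\rho^2)$. The number of constraints with this profile in the
corresponding instance has mean at least $3N\rho$. It is below $2N\rho$ with
probability at most $\exp(-N\rho^2/2)$.

By (\ref{eq:small}) and the union bound, with probability $1-o(1)$ we can
assign to every gate of every layer $\ell$ its own constraint of the $\ell$-th
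instance, with the same profile. We do this greedily, looking only at the types
and the scopes. With probability $1-o(1)$ it is also true that each $u\in[k]$
owns at most $2d/k$ wires. If either property fails, all the lists are filled
with zero vectors.

\medskip
\noindent{\em Step 4. Encoding $\xi$.}
We define targets $\zeta^\ell\in\{0,\pm1\}^{W_\ell}$ from the top down,
starting with $\zeta^h=\xi$. Call a constraint \emph{good} if its hidden vector
$x$ was drawn from $\mu_\Gamma$ and the event of Lemma \ref{lem:gadget}
occurred. Constraints are good independently, with probability at least $1/4$,
and independently of the assignment in Step 3.

Suppose that $\zeta^\ell$ has been defined. Consider a bundle of layer $\ell$
and let $\tau$ be the restriction of $\zeta^\ell$ to its output wires.
\begin{itemize}
\item For each of its $J$ gates, \emph{publish} $\pi^\tau$, where $\pi$ is the
pattern of the assigned constraint. Attach to the gate the element
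$(\pi^\tau_v\circ\sigma^\ell_{i_v})_{v\le K}=x^\tau$.
\item On the input wires of the first gate whose constraint is good, let
$\zeta^{\ell-1}$ be the keys of that constraint. On all the other input wires
of the bundle let $\zeta^{\ell-1}$ be zero.
\end{itemize}
If the bundle has a good constraint, then by (\ref{eq:decode}) it maps its part
of $\zeta^{\ell-1}$ to $\tau$.

Say that a copy \emph{fails} if one of its bundles has no good constraint. This
has probability at most $hR^h(3/4)^J$, which is smaller than any fixed negative
power of $\ln d$ for large $d$. By Markov's inequality, with probability
$1-o(1)$ the failed copies contain at most $d/(4k)$ wires of level $h$. Let
$\zeta$ be $\zeta^0$ with the failed copies set to zero. Then
\begin{equation}\label{eq:repr}
\xi=F_h\cdots F_1\zeta+\eta,
\end{equation}
where $\eta\in\{0,\pm1\}^N$ has at most $d/(4k)$ nonzero entries.

\medskip
\noindent{\em Step 5. The lists.}
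Write $\zeta=\zeta_1+\cdots+\zeta_k$, where $\zeta_u$ is supported on the wires
owned by $u$. When the network is applied to $\zeta_u$, a vertex receives a
nonzero input only if $u$ owns one of its sources. In that case $u$ appears in
the type of the vertex, which is also the type of the variable assigned to it.
The coefficients by which the inputs of a vertex are multiplied depend only on
the published pattern and on the secret value of this variable. Consequently,
$F_h\cdots F_1\zeta_u$ is determined by
\begin{enumerate}
\item[(a)] the public data, that is, the owners, the types, the scopes and the
published patterns;
\item[(b)] the vector $\zeta_u$;
\item[(c)] the values of $\sigma^1,\ldots,\sigma^h$ at the variables whose type
contains $u$.
\end{enumerate}
Given (a), let $V_u$ list the results for all possible values of (b) and (c),
in a fixed order. For $u=1$, let the list also run over all vectors
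$\eta\in\{0,\pm1\}^N$ with at most $d/(4k)$ nonzero entries, which are added to
the result. The lists are functions of the public data alone. By
(\ref{eq:repr}), the first assertion of the theorem holds.

There are at most $3^{2d/k}$ values of (b). In each instance at most $sd/k$
variables have a type containing $u$, so there are at most $2^{hwsd/k}$ values
of (c). There are at most $(2N+1)^{d/(4k)}$ choices of $\eta$. Since
$hws=o(\ln d)$ and $\ln(2N+1)\sim\ln d$, each list has at most $P$ elements. We
pad it to length $P$ with zero vectors. This defines $\Lambda_\xi$.

Let $\Lambda_0$ be the law of the lists when all the published patterns are
replaced by independent uniform ones. It does not depend on $\xi$. The lists
are computed from the public data in time $P^{O(1)}$. Their entries are integer
multiples of $4^{-h}$ of absolute value at most $s2^{qh}+1=(\ln d)^{O(1)}$.
This proves the third assertion.

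\medskip
\noindent{\em Step 6. Indistinguishability.}
For $0\le\ell\le h$, let $\Pi_\ell$ be the law of the lists when the published
patterns of layers $1,\ldots,\ell$ are independent and uniform, and those of
the higher layers are generated as in Step 4. Then $\Pi_0=\Lambda_\xi$ and
$\Pi_h=\Lambda_0$.

Fix $\xi$ and $\ell\ge1$, and suppose that we are given an instance drawn from
either the planted law or the null law. Use it as the $\ell$-th instance.
Sample the owners, the types and the scopes of the other instances, and carry
out Step 3. Sample the planted instances $\ell+1,\ldots,h$ together with all
their hidden variables, and carry out Step 4 for these layers. This yields
$\zeta^\ell$ without any use of the patterns or the hidden variables of the
given instance. Apply the signs prescribed by $\zeta^\ell$ to the given
patterns and publish the results in layer $\ell$. Publish independent uniform
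patterns in the lower layers, and compute the lists.

If the given instance is planted, the lists have law $\Pi_{\ell-1}$. If it is
null, the published patterns of layer $\ell$ are uniform and independent of all
the other public data, and the lists have law $\Pi_\ell$. Up to a sampling
error $o(1)$ in total variation, this procedure is a circuit of size
$P^{O(1)}$, and $\ln P=o(d/\ln^{2c}d)$ by the lower bound on $k$. Assumption
(B) now shows that a circuit of size $\exp\{o(d/\ln^{2c}d)\}$ distinguishes
$\Pi_{\ell-1}$ from $\Pi_\ell$ with advantage at most $\epsilon_d+o(1)$.
Summing over the $h$ layers proves the second assertion. \qed

\subsection*{Proof of Theorem \ref{th:main}}

\noindent{\em Step 1. The design.}
We may assume that $B$ is an integer. For large $d$ put
\[
D=(2c+4)B,\qquad A=c(2D+2),\qquad
t=\Bigl\lfloor\frac{\ln d}{\ln\ln d}\Bigr\rfloor,\qquad
k=t\lceil\ln^{2c+2}d\rceil .
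\]
Take $N$ and $P$ from Theorem \ref{th:lists} and let
\[
n=Nd^D,\qquad p_0=\binom kt,\qquad p=p_0P^t .
\]
Then
\begin{equation}\label{eq:dims}
p_0\le(ek/t)^t\le(\ln d)^{(2c+3)t}\le d^{2c+3},\qquad
\ln p\le\frac{2d}{\ln^{2c+1}d}.
\end{equation}
Hence $(p_0\ln p)^B\le d^D\le n\le p$ for large $d$.

Let $V_1,\ldots,V_k$ be lists as in Theorem \ref{th:lists}, and let
$T_i=(T_{i1},\ldots,T_{it})\in[N]^t$ for $i=1,\ldots,n$. For every tuple
$\mathbf u=(u_1,\ldots,u_t)\in[k]^t$ fix a $t$-element subset $U(\mathbf u)$ of
$[k]$ that contains all its entries. The columns of $X$ are indexed by a
$t$-element set $U\subset[k]$ together with a choice of one position in each of
the lists $V_u$, $u\in U$. If the chosen vectors are $(v_u)_{u\in U}$, the
$i$-th entry of the column is
\[
\sum_{\mathbf u:\,U(\mathbf u)=U}\ \prod_{l=1}^tv_{u_l}(T_{il}).
\]
There are $p$ columns. Each entry is a sum of at most $t^t$ products, so by the
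third assertion of Theorem \ref{th:lists} it is a rational number of
$O(t\ln\ln d)=O(\ln n)$ bits.

Suppose that $\xi=v_1+\cdots+v_k$ with $v_u\in V_u$. For each $U$ select the
column that corresponds to these vectors. The sum of the $p_0$ selected columns
has entries
\begin{equation}\label{eq:chi}
\sum_{\mathbf u\in[k]^t}\prod_{l=1}^tv_{u_l}(T_{il})
=\prod_{l=1}^t\xi(T_{il})=:\chi_i\in\{\pm1\}.
\end{equation}
Thus $\theta_0\chi=X\beta$ for some $\beta\in\cb(p_0)$ whenever
$\pm\theta_0\in\Theta$.

\medskip
\noindent{\em Step 2. Simulating the responses.}
Let $Y$ have density $f_\theta$ and put $\varepsilon=Y-b'(\theta)$. By
Assumption (A),
\begin{equation}\label{eq:subg}
\mE e^{\lambda\varepsilon}
=\exp\Bigl\{\frac{b(\theta+a\lambda)-b(\theta)-a\lambda b'(\theta)}{a}\Bigr\}
\le e^{a\cu\lambda^2/2},\qquad\lambda\in\R .
\end{equation}
Hence $|\varepsilon|\le2\sqrt{a\cu\ln n}$ with probability at least
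$1-2n^{-2}$. If $\theta=\pm\theta_0$, a Taylor expansion gives
\[
\Bigl|\ln\frac{f_{\theta_0}(Y)}{f_{-\theta_0}(Y)}\Bigr|
=\frac{|2\theta_0Y-b(\theta_0)+b(-\theta_0)|}{a}
\le\frac{2\theta_0|\varepsilon|+2\cu\theta_0^2}{a}.
\]
Take $\theta_0=c_0/\sqrt{\ln n}$ in general and $\theta_0=c_0$ for bounded
responses. If $c_0>0$ is small enough, depending only on the GLM, then
$\theta_0\le1$, $[-\theta_0,\theta_0]\subset\Theta$, and the interval
\[
I=\{y:|2\theta_0y-b(\theta_0)+b(-\theta_0)|\le a/4\}
\]
has probability at least $1-2n^{-2}$ under both $f_{\theta_0}$ and
$f_{-\theta_0}$.

For $\chi=\pm1$ let $G_\chi$ be the law of a pair $(Y,Z)$ with independent
components, where $Y$ has density $f_{\chi\theta_0}$ conditioned on $I$, and
$Z\in\{\pm1\}$ has mean $\chi/4$. The likelihood ratio between $G_1$ and
$G_{-1}$, in either direction, is at most $(5/3)e^{1/4}(1+o(1))<3$. Therefore
\[
G'_y=\tfrac32G_y-\tfrac12G_{-y},\qquad y=\pm1,
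\]
are probability measures, and $\frac34G'_\chi+\frac14G'_{-\chi}=G_\chi$. In
words, from a sign that equals $\chi$ with probability $3/4$ we can generate a
draw from $G_\chi$ without knowing $\chi$.

The interval $I$ has length $O(\sqrt{\ln n})$. After rounding to the precision
used by the estimator, $G'_1$ and $G'_{-1}$ therefore have $p^{O(1)}$ atoms. A
circuit of size $p^{O(1)}$ that stores their probabilities samples from them up
to total variation $n^{-2}$.

\medskip
\noindent{\em Step 3. From an estimator to a test.}
Let $\widehat\theta$ be a polynomial-time estimator. Consider the following
test, whose input consists of the lists, the tuples $T_i$ and signs
$y_1,\ldots,y_n$. It builds $X$, draws independent pairs
$(Y_i,Z_i)\sim G'_{y_i}$, and runs the estimator on $X$ and $Y$. It then picks
a uniform $i\in[n]$ and accepts if $Z_i=\sign\widehat\theta_i$, where
$\sign0=1$. Up to an error $o(1)$, this test is a circuit of size $p^{O(1)}$.
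By (\ref{eq:dims}) this size is $\exp\{o(d/\ln^{2c}d)\}$.

We run the test in three experiments. In each of them the $T_i$ are independent
and uniform, and $y$ is obtained from a vector $\chi\in\{\pm1\}^n$ by flipping
each sign independently with probability $1/4$.
\begin{itemize}
\item[(E1)] The vector $\xi$ is uniform, $\chi$ is given by the product in
(\ref{eq:chi}), and the lists have law $\Lambda_\xi$.
\item[(E2)] As in (E1), but the lists have law $\Lambda_0$ and are independent
of everything else.
\item[(E3)] As in (E2), but $\chi$ is uniform and independent of the lists and
the tuples.
\end{itemize}

Conditioning on $\xi$ and applying the second assertion of Theorem
\ref{th:lists}, we see that the acceptance probabilities in (E1) and (E2)
differ by $o(1)$.

To compare (E2) and (E3), apply Assumption (B) with $N$ variables, $w=1$,
$K=t$, density $d^D$, and $\mu$ uniform on the sign vectors with product one.
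This $\mu$ is $(t-1)$-wise uniform. Let $T_i$ be the scope of the $i$-th
constraint and $y_i$ the product of the entries of its pattern. The planted
law, with $\xi$ as its secret, gives the pairs $(T_i,y_i)$ of (E2). The null
law gives those of (E3). Since $d^{D/(t-1)}\le\ln^{2D}d$ for large $d$,
\[
\frac{N}{(d^{D/(t-1)}\ln N)^c}\ge\frac{d\ln^Ad}{(\ln^{2D+2}d)^c}=d .
\]
Sampling from $\Lambda_0$ and running the test takes a circuit of size less
than $e^d$. So the acceptance probabilities in (E2) and (E3) also differ by
$o(1)$.

In each experiment, given $X$ and $\chi$, the pairs $(Y_i,Z_i)$ are independent
with laws $G_{\chi_i}$. In particular, $Z$ is conditionally independent of
$\widehat\theta$. The acceptance probability is therefore $5/8-\alpha/4$, where
\[
\alpha=\frac1n\sum_{i=1}^n\Pr(\sign\widehat\theta_i\ne\chi_i).
\]
It follows that the values of $\alpha$ in (E1) and (E3) differ by $o(1)$.

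\medskip
\noindent{\em Step 4. The lower bound.}
In (E3), the posterior odds of $\chi_i$ given $X$ and $Y$ depend only on $Y_i$,
and are at most $e^{1/4}(1+o(1))$ in either direction. Hence
$\alpha\ge(1+e^{1/4})^{-1}-o(1)$ in (E3), and thus $\alpha>0.4$ in (E1) for
large $d$.

In (E1), with probability $1-o(1)$ we have $\theta_0\chi=X\beta$ for some
$\beta\in\cb(p_0)$. Given such $X$ and $\chi$, the law of $Y$ is within total
variation $2/n$ of the GLM with parameter $X\beta$. For all large $d$ there are
consequently a design $X$ and $\beta\in\cb(p_0)$ with
$X\beta\in\{\pm\theta_0\}^n$ such that, under the GLM, the expected number of
wrong signs of $\widehat\theta$ exceeds $n/4$.

The $i$-th term of the loss is a convex function of $\widehat\theta_i$ with its
minimum at $\theta_i$. A wrong sign therefore costs at least as much as
$\widehat\theta_i=0$, which costs at least $\cl\theta_0^2/(2a)$. We conclude
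that
\[
\mE KL(X\beta,\widehat\theta)\ge\frac{\cl\,\theta_0^2\,n}{8a}.
\]
This is (\ref{eq:lower}) with $C=\cl c_0^2/(8a)$. \qed

\subsection*{Proof of Corollary \ref{cor:random}}

Apply Theorem \ref{th:main} to the Gaussian model $Y\sim N(X\beta,I_n/10)$, in
which $KL(\theta,\widehat\theta)=5\|\widehat\theta-\theta\|^2$. We turn an
algorithm for the random design into an estimator for this model.

Draw an $n\times n$ matrix $S$ with independent $N(0,1/n)$ entries. Its
operator norm is at most $3$ with probability at least $1-e^{-n/2}$. If it is
larger, return zero. Otherwise draw $Z\sim N(0,I_n-SS^t/10)$ independently of
$Y$. The rows of $SX$ are independent $N(0,\Sigma)$ vectors with
$\Sigma=X^tX/n$, and given $S$ we have $SY+Z\sim N(SX\beta,I_n)$. Run the
algorithm on $\Sigma$ and $(SX,SY+Z)$, and return $X\widehat\beta$ with its
coordinates truncated to $[-1,1]$.

The covariance of $Z$ is at least $I_n/10$. Hence, if $Y$ is read to a
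sufficiently fine inverse polynomial precision, the rounded sample can be
generated in polynomial time up to total variation $O(1/n)$. When
$\|X\beta\|_\infty\le1$, truncation does not increase the loss and keeps it at
most $20n$. Therefore
\[
\mE KL(X\beta,\widehat\theta)\le
5n\,\mE(\widehat\beta-\beta)^t\Sigma(\widehat\beta-\beta)+O(1),
\]
and $\beta^t\Sigma\beta\le1$. The claim follows from (\ref{eq:lower}). \qed

\subsection*{Proof of Proposition \ref{prop:ind}}

Consider $j\le d/(\Delta^{2/(r-1)}\ln^5d)$ constraints and their $jK$
positions. Call a position \emph{shared} if its variable also occurs at another
of these positions. Suppose that each of the $j$ constraints has more than $r$
shared positions. Then at least $m=\lceil j(r+1)/2\rceil$ positions repeat an
earlier variable. This has probability at most
\[
\binom{jK}{m}\Bigl(\frac{jK}{d}\Bigr)^m
\le\Bigl(\frac{2K^2j}{d}\Bigr)^{j(r+1)/2}.
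\]
There are at most $(e\Delta d/j)^j$ sets of $j$ constraints. The probability
that one of them has this property is thus at most
\[
\Bigl\{2eK^2\Delta\Bigl(\frac{2K^2j}{d}\Bigr)^{(r-1)/2}\Bigr\}^j
\le\Bigl(\frac{4e}{\ln d}\Bigr)^j .
\]
The sum of these bounds over $j\ge1$ is $o(1)$.

With probability $1-o(1)$, every nonempty set of the stated size therefore
contains a constraint with at most $r$ shared positions. Its pattern is uniform
and independent of the other patterns in the set. At the shared positions this
follows from $r$-wise uniformity. At the other positions it follows because the
secret values there are independent, uniform and used nowhere else in the set.
Remove this constraint and repeat the argument. \qed

\subsection*{Proof of the bound (\ref{eq:upper})}

Let $\theta=X\beta$, $\widetilde\theta=X\widetilde\beta$ and
$\varepsilon=Y-b'(\theta)$. Comparing the likelihoods at $\widetilde\theta$ and
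$\theta$ gives
$\frac{\cl}{2}\|\widetilde\theta-\theta\|^2\le\varepsilon^t(\widetilde\theta-\theta)$.
Hence $\|\widetilde\theta-\theta\|\le(2/\cl)\max_M\|P_M\varepsilon\|$, where
$P_M$ is the projection on the span of the columns in $M$, and $M$ runs over
the at most $p^{2p_0}$ nonempty sets of at most $2p_0$ columns. Integrating
(\ref{eq:subg}) against a Gaussian vector in this span yields
$\mE\exp\{\|P_M\varepsilon\|^2/(4a\cu)\}\le2^{p_0}$. By Jensen's inequality,
$\mE\max_M\|P_M\varepsilon\|^2\le12a\cu p_0\ln p$. It remains to use
$KL(\theta,\widetilde\theta)\le\cu\|\widetilde\theta-\theta\|^2/(2a)$. \qed

\end{document}
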